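# A Short Proof That Video Pre-training Recovers the Latent States of a Block MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Misra, Saran, Xie, Lamb and Langford (2024). It says that forward modeling and temporal contrastive learning recover the latent states of a Block MDP from action-free video, accurately enough for any tabular reinforcement learning algorithm to run on the decoded states. We give a short, self-contained proof that covers both objectives. The key step rounds each learned label to the true state with the nearest prediction. Markov's inequality then gives the decoding error and the bijection between labels and states together. The error bound improves from order $n^{-1/2}$ to order $n^{-1}$ in the number of videos, and its factor $S^3$ disappears. We also address a mismatch between the number of videos announced in the original theorem and the number its proof uses. We prove the announced logarithmic dependence on $1/\delta$ for tabular algorithms that allow random rewards. An example shows that the announced bound fails without this proviso, and that it must also involve the number of actions.

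## 1 Introduction

Videos of an agent are much easier to obtain than episodes annotated with actions and rewards. This suggests learning a state representation from video and spending online interaction only on reinforcement learning (RL) over that representation. Misra et al. (2024, Theorem 1) justified this pipeline for Block MDPs. Under coverage, realizability and margin assumptions, the learned decoder matches the true one up to a relabeling, and tabular RL on its outputs finds a near-optimal policy.

Their proof, the only one we know of, reaches the relabeling indirectly. It starts from a cited generalization bound and couples two independent observations to bound the chance that different states share a label. It turns this into a quadratic inequality for every entry of the joint law of label and state. It then shows by contradiction that the most likely labels of the states are distinct, and sums the off-diagonal entries. The contrastive objective needs a second coupling argument. *Can the relabeling be read off directly from the learned model?* *How much video does the guarantee require?*

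Our first result answers the first question. Each label carries a learned prediction, and the true predictions of distinct states are at least $\beta$ apart. Round each label to the state with the nearest prediction. An observation that ends up at the wrong state has prediction error at least $\beta/2$, so such observations are rare. In particular, every state is the image of some label. There are as many labels as states, so the rounding is a bijection. This replaces both couplings and the whole analysis of the joint law, and it gives a sharper bound. We also prove the generalization bounds instead of citing them.

Our second result concerns the number of videos. The original statement announces a polynomial in $\ln(1/\delta)$ that does not involve the tabular algorithm's episode budget $m$. The version proved in the original appendix contains a factor $m^2/\delta^2$. Our short proof reduces this to $m/\delta$. One further lemma gives the announced $\ln(1/\delta)$ for algorithms that allow random rewards. A four-state example shows that the announced bound is false without such amendments.

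Rounding to the nearest hypothesis is the classical minimum-distance test (Tsybakov, 2009). Our contribution is to apply it to the labels of the learned decoder. Appendix A gives further credits.

## 2 Preliminaries and Overview

We follow the setting of Misra et al. (2024).

**Mathematical Notation.** We write $[N]=\{1,\dots,N\}$. All sets are countable, and $\|P-Q\|_{\rm TV}=\frac12\sum_y|P(y)-Q(y)|$.

**Block MDPs.** The latent MDP $M$ has a set $\mathcal S$ of $S$ states, $A$ actions, horizon $H$, initial law $\mu$, transitions $T(\cdot\mid s,a)$ and rewards $R(s,a)\in[0,1]$. In state $s$ the agent sees only a fresh observation $x\sim q(\cdot\mid s)$ from a set $\mathcal X$. The laws $q(\cdot\mid s)$ have disjoint supports, so $x$ determines its state $\phi^\star(x)$.

We write $V(\pi)$ for the expected return of an observation-based policy $\pi$, and $\pi^\star$ for an optimal one. An agent that sees the states can simulate the observations, so $V(\pi^\star)$ is at most the optimal value of $M$.

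**Provable RL.** A tabular algorithm $\mathscr A$ has sample complexity $n_{\rm samp}(S,A,H,\varepsilon,\delta)\ge1$ if it plays that many episodes and then outputs a policy $\psi:\mathcal S\times[H]\to[A]$ which, in any tabular MDP of that size, is $\varepsilon$-optimal with probability at least $1-\delta$. It is *efficient* if $n_{\rm samp}$ is polynomial in $S,A,H,1/\varepsilon,1/\delta$.

We say that $\mathscr A$ *allows random rewards* if its guarantee also holds when each reward is drawn independently from a law on $[0,1]$ determined by the current state and action. Standard algorithms do so with $n_{\rm samp}$ polynomial in $\ln(1/\delta)$ (e.g., Dann et al., 2019).

**Problem Statement.** From $n$ videos we select a decoder $\hat\phi$ in a finite class $\Phi$ of maps $\mathcal X\to[S]$, whose outputs we call *labels*. We then run $\mathscr A$ in the Block MDP, showing it $\hat\phi(x)$ in place of each observation $x$. If it returns $\hat\psi$, the final policy is $\hat\psi\circ\hat\phi$.

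## 3 Two Objectives for Learning from Video

The videos are independent. Each is generated by drawing a Markov policy from a fixed mixture and recording its observations $x_1,\dots,x_{H+K}$. From each video we extract one triple $(x,k,x')=(x_h,k,x_{h+k})$. Here $h$ is uniform on $[H]$, the lag $k$ has a fixed law $\omega$ on $[K]$, and $h$, $k$ and the video are independent. This covers both a fixed and a uniform lag. Let $\rho$ be the law of $x$.

The last $K$ frames serve only as prediction targets. If states carry time stamps, these frames come from extra states, which are not counted in $\mathcal S$. Transitions into the extra states play no role in the RL task, so in $M$ we redirect them arbitrarily into $\mathcal S$.

Both methods use a finite class $\mathcal F$ of *heads*. A head $f$ attaches a *predictor* $f_j$ to each label $j\in[S]$. The pair $(f,\phi)$ uses the predictor $f_{\phi(x)}$ on an example whose first frame is $x$. The learner returns any pair $(\hat f,\hat\phi)\in\mathcal F\times\Phi$ of least total loss on its $\bar n$ training examples.

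**Forward Modeling.** The examples are the $\bar n=n$ triples. A predictor $u$ gives a distribution $u(\cdot\mid k)$ on $\mathcal X$ for each lag. Its loss is $-\frac12\ln u(x'\mid k)$, so the learner maximizes likelihood. The Bayes predictor $p_s(\cdot\mid k)$ of a state $s$ is the law of $x'$ given $\phi^\star(x)=s$ and $k$. We compare predictors by
$$d(u,v)=\mathbb E_{k\sim\omega}\|u(\cdot\mid k)-v(\cdot\mid k)\|_{\rm TV}.$$

**Temporal Contrastive Learning.** Each of the $\bar n=\lfloor n/2\rfloor$ examples $(x,k,x',z)$ is built from two triples and a fair bit $z$. We keep the first triple, except that when $z=0$ we replace its $x'$ by the first frame of the second triple. A predictor is a function $u(k,x')\in[0,1]$, with loss $(z-u(k,x'))^2$. The Bayes predictor is $p_s(k,x')=\mathbb P(z=1\mid\phi^\star(x)=s,k,x')$, and
$$d(u,v)=\tfrac12\,\mathbb E_{k\sim\omega,\,x'\sim\rho}|u(k,x')-v(k,x')|.$$

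In both cases $d$ is symmetric and satisfies the triangle inequality.

## 4 Why Does Video Pre-training Recover the Latent State?

We state the guarantee first and then its limits. Complete proofs are in Appendix B.

### 4.1 Upper Bound for Both Objectives

**Assumption 1 (Data Collection).** For every $s\in\mathcal S$ there is a step $h\in[H]$ at which a video visits $s$ with probability at least $\eta>0$. The data collection policies depend on $x$ only through $\phi^\star(x)$.

**Assumption 2 (Realizability).** Some $(f,\phi)\in\mathcal F\times\Phi$ satisfies $f_{\phi(x)}=p_{\phi^\star(x)}$ on the support of the training examples.

**Assumption 3 (Margin).** There is a $\beta>0$ such that $d(p_s,p_t)\ge\beta$ for all states $s\ne t$.

**Justification for Assumptions 1–3.** These are the three assumptions of Misra et al., whose analysis also takes every state to be reachable. Our $\eta$ is their $\eta_{\min}$, and our $\beta$ is their $\beta_{\rm for}$ or $\beta_{\rm temp}$. Their $\beta_{\rm temp}$ averages over the state of $x'$ rather than over $x'$. This gives the same number, because the emission probability of $x'$ cancels in $p_s(k,x')$.

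**Theorem 1.** *Use either objective under Assumptions 1–3. Fix $\varepsilon>0$, $\delta\in(0,1)$ and a tabular algorithm $\mathscr A$, and set*
$$m=n_{\rm samp}(S,A,H,\varepsilon/2,\delta/4),\qquad L=\ln\frac{4|\mathcal F||\Phi|}{\delta},\qquad \vartheta=\frac{8HL}{\eta\beta^2\bar n}.$$
*Suppose that one of the following holds:*

*(a)* $\displaystyle \bar n\ge\frac{8HL}{\eta\beta^2}\max\Big\{\frac{2H^2}{\varepsilon},\frac{2mH}{\delta}\Big\}$;

*(b) $\mathscr A$ allows random rewards and* $\displaystyle \bar n\ge\frac{8HL}{\eta\beta^2}\max\Big\{\frac{12SH^2}{\varepsilon},\,3SmH\Big\}^3$.

*Then, with probability at least $1-\delta$, there is a bijection $\alpha:\mathcal S\to[S]$ such that*
$$\mathbb P_{x\sim q(\cdot\mid s)}\big(\hat\phi(x)=\alpha(s)\big)\ge1-\vartheta\quad\text{for all }s\in\mathcal S,\tag{1}$$
*and the policy returned after $m$ online episodes satisfies $V(\pi^\star)-V(\hat\psi\circ\hat\phi)\le\varepsilon$. The number $m$ does not depend on $\mathcal F$ or $\Phi$.*

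The proof has three steps. The learned predictions are close to the Bayes predictions in mean square (Lemma 1). Rounding turns this into (1) (Lemma 2). Finally, $\mathscr A$ is unlikely to meet a wrong label (Lemma 3). For part (b), Lemma 4 replaces the last step.

**Comparison of decoding errors.** Let $L_0=\ln(|\mathcal F||\Phi|/\delta)$. If $S=1$, the decoder is exact. The same holds if $|\mathcal F||\Phi|=1$, by Lemma 2 with zero error. Otherwise $S\ge2$ and $L\le3L_0$. Since $\vartheta<1$ and $\bar n\ge n/3$,
$$\vartheta\le\sqrt\vartheta\le\frac{\sqrt{72H/\eta}}{\beta}\sqrt{\frac{L_0}{n}}\le\frac{4S^3H^2}{\eta^2\beta}\sqrt{\frac{L_0}{n}}.$$
The right-hand side is the error bound in the original theorem, so (1) implies that bound with its constant.

**Comparison of sample sizes.** The original proof concludes with $n$ of order
$$\frac{L_0}{\eta^4\beta^2}\Big(S^4H^4+\frac{S^6H^8}{\varepsilon^2}+\frac{S^6H^6m^2}{\delta^2}\Big).$$
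Part (a) covers the same algorithms with $n$ of order $\frac{L}{\eta\beta^2}\big(\frac{H^3}{\varepsilon}+\frac{H^2m}{\delta}\big)$. For standard tabular algorithms, part (b) needs only
$$n={\rm poly}\big(S,A,H,1/\eta,1/\beta,1/\varepsilon,\ln(1/\delta),\ln|\mathcal F|,\ln|\Phi|\big).\tag{2}$$

### 4.2 The Amount of Video Must Depend on the Downstream Learner

The main text of Misra et al. announces (2) without the argument $A$, and for every efficient $\mathscr A$. If this is read as running $\mathscr A$ on an exact relabeled copy of $M$, our proof gives it as printed (Remark 1). When $\mathscr A$ sees decoded observations, as in their problem statement and ours, it needs both of the amendments we made.

**Proposition 2.** *Let $\varepsilon=1/4$, and let forward modeling break ties uniformly at random. For every $n$ and every $A\ge2$ there is an instance of Assumptions 1–3 with $S=4$, $H=2$, $\eta=1/2$, $\beta=1$, $|\mathcal F|=1$ and $|\Phi|=2$ on which the following hold.*

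*(i) For a fixed algorithm that is efficient under deterministic rewards, the final policy fails to be $\varepsilon$-optimal with probability at least $1/(8n)$.*

*(ii) For $\delta=1/5$ and a fixed efficient algorithm that allows random rewards, it fails with probability greater than $\delta$ once $A$ is large enough in terms of $n$.*

By (i), a guarantee for all algorithms requires $n\ge1/(8\delta)$. By (ii), even with random rewards, no bound on $n$ can be independent of both $A$ and $m$.

## 5 Conclusion

The guarantee for video pre-training in Block MDPs follows from a mean-square bound and one rounding step. The objective enters only through the inequality (3) below and the margin. The same proof therefore applies to any other loss that satisfies (3) for a distance separating the states.

# Appendix

## A Additional Related Work

**Decoding in Block MDPs.** Theorem 1 sharpens the theorem of Misra et al. (2024), and Lemma 3 is a condensed form of their downstream argument. The two-observation coupling that we avoid goes back to Misra et al. (2020). Du et al. (2019) use a margin and nearest-center decoding inside an algorithm that observes actions. Our rounding goes to the unknown true predictions and occurs only in the analysis. Feng et al. (2020) combine a tabular learner with an oracle that decodes states up to a permutation. For exogenous noise, which we do not consider, see the separate lower bound of Misra et al. (2024) and the positive result of Levine et al. (2025).

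**Statistical Tools.** Lemma 1 is the standard exponential-moment argument for finite classes (see Zhang, 2006; Agarwal et al., 2020). Lemma 2 uses the minimum-distance test (Tsybakov, 2009, Section 2.2). A close relative bounds the number of points misclustered by $k$-means (Lei and Rinaldo, 2015, Lemma 5.3).

**Robustness of Black-Box RL.** The closest result to Lemma 4 that we know is Lemma B.3 of Wang et al. (2023). It makes an RL algorithm tolerate small reward perturbations at the cost of a constant factor in its failure probability. Lemma 4 handles wrong state labels, which also break the Markov property.

## B Proofs of the Results

Beyond the inequalities of Markov, Jensen and Cauchy–Schwarz, the proof of Theorem 1 uses only Hoeffding's lemma (Hoeffding, 1963): if $z\in[0,1]$ has mean $p$, then $\mathbb E\,e^{\lambda(z-p)}\le e^{\lambda^2/8}$ for all real $\lambda$.

By Assumption 1, we can generate a video by drawing its whole state sequence first and then emitting the frames independently. Hence, given $\phi^\star(x)=s$, the frame $x$ has law $q(\cdot\mid s)$ and is independent of the rest of the example. Also $\mathbb P(\phi^\star(x)=s)\ge\eta/H$, since $h$ is uniform.

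For a pair $(f,\phi)$, define ${\rm err}(x)=d(f_{\phi(x)},p_{\phi^\star(x)})$.

### B.1 Proof of Theorem 1(a)

**Lemma 1 (Prediction).** *With probability at least $1-\delta/4$, the learned pair satisfies $\mathbb E_\rho[{\rm err}^2]\le2L/\bar n$.*

*Proof.* Fix $(f,\phi)$. On a random example, let $Y$ be the loss of $p=p_{\phi^\star(x)}$ minus the loss of $u=f_{\phi(x)}$. We claim that
$$\mathbb E[e^Y\mid x]\le1-\tfrac12{\rm err}(x)^2.\tag{3}$$

*Forward modeling.* Given $(x,k)$, the mean of $e^Y$ is $B=\sum_{x'}\sqrt{pu}$. By Cauchy–Schwarz,
$$\|p-u\|_{\rm TV}^2\le\tfrac14\sum_{x'}(\sqrt p-\sqrt u)^2\sum_{x'}(\sqrt p+\sqrt u)^2=1-B^2\le2(1-B).$$
Averaging over $k$ and applying Jensen's inequality gives (3).

*Contrastive learning.* With $w=u-p\in[-1,1]$ we have $Y=2w(z-p)-w^2$. Hoeffding's lemma gives
$$\mathbb E[e^Y\mid x,k,x']\le e^{-w^2/2}\le1-w^2/4.$$
Given $x$, the event $z=0$ has probability $1/2$, and on it $(k,x')\sim\omega\times\rho$. Jensen's inequality then gives $\mathbb E[w^2\mid x]\ge\frac12(2\,{\rm err}(x))^2$, and (3) follows.

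By realizability, $(f,\phi)$ can minimize the training loss only if $\sum_iY_i\ge0$, where the sum is over the training examples. By Markov's inequality and (3), this has probability at most $(\mathbb E\,e^Y)^{\bar n}\le\exp(-\bar n\,\mathbb E_\rho[{\rm err}^2]/2)$. A union bound over the pairs with $\mathbb E_\rho[{\rm err}^2]>2L/\bar n$ gives failure probability at most $|\mathcal F||\Phi|e^{-L}=\delta/4$. ∎

**Lemma 2 (Rounding).** *If a pair $(f,\phi)$ satisfies $\frac{4H}{\eta\beta^2}\mathbb E_\rho[{\rm err}^2]\le\vartheta<1$, then $\phi$ satisfies (1) for some bijection $\alpha$.*

*Proof.* For each label $j$, let $\nu(j)$ be a state $t$ that minimizes $d(f_j,p_t)$. If $x$ has state $s$ and label $j$, and $\nu(j)\ne s$, then
$$\beta\le d(p_s,f_j)+d(f_j,p_{\nu(j)})\le2\,{\rm err}(x).$$
So for every state $s$, Markov's inequality gives
$$\mathbb P_{x\sim q(\cdot\mid s)}\big(\nu(\phi(x))\ne s\big)\le\frac H\eta\,\mathbb P_\rho\big({\rm err}\ge\beta/2\big)\le\vartheta<1.$$
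Thus every state lies in the image of $\nu:[S]\to\mathcal S$, and $\nu$ is a bijection. Take $\alpha=\nu^{-1}$. ∎

Now fix a decoder $\hat\phi$ that satisfies (1), and rename the states so that $\alpha$ is the identity. The algorithm $\mathscr A$ faces an environment $\hat M$ that evolves like $M$. In state $s$, however, it displays a label $j$ drawn with probability $C(j\mid s)=\mathbb P_{x\sim q(\cdot\mid s)}(\hat\phi(x)=j)$, where $C(s\mid s)\ge1-\vartheta$. The value of a tabular policy $\psi$ in $\hat M$ is $V(\psi\circ\hat\phi)$.

**Lemma 3 (Downstream RL).** *With probability at least $1-\delta/4-mH\vartheta$, we have $V(\pi^\star)-V(\hat\psi\circ\hat\phi)\le\varepsilon/2+H^2\vartheta$.*

*Proof.* Run any agent in $M$ and in $\hat M$ with shared randomness. The runs agree until the first wrong label, so over $\ell$ episodes they differ with probability at most $\ell H\vartheta$. Taking $\ell=m$ shows that $\hat\psi$ is $\varepsilon/2$-optimal in $M$, except with probability at most $\delta/4+mH\vartheta$. Returns lie in $[0,H]$, so taking $\ell=1$ shows that the values of every tabular policy in $M$ and $\hat M$ differ by at most $H^2\vartheta$. ∎

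*Proof of Theorem 1(a).* Condition (a) says that $H^2\vartheta\le\varepsilon/2$ and $mH\vartheta\le\delta/2$. In particular $\vartheta<1$. Lemmas 1 and 2 give (1) except with probability $\delta/4$. Conditionally on any such decoder, Lemma 3 gives an $\varepsilon$-optimal policy except with probability $3\delta/4$. ∎

**Remark 1.** If $\mathscr A$ is run on the relabeled $M$ itself, the term $mH\vartheta$ disappears. It then suffices that $\bar n\ge\frac{16HL}{\eta\beta^2}\max\{1,H^2/\varepsilon\}$, for every $\mathscr A$.

### B.2 Proof of Theorem 1(b)

To avoid the additive term $mH\vartheta$, we compare $\hat M$ with a tabular MDP multiplicatively.

**Lemma 4 (Domination).** *Let $\gamma=\vartheta^{1/3}$. There is a tabular MDP $\tilde M$ with $S$ states and random rewards such that, for any agent playing $\ell$ episodes and any event $E$ determined by its run,*
$$\max\{\mathbb P_M(E),\mathbb P_{\hat M}(E)\}\le e^{3\ell HS\gamma}\,\mathbb P_{\tilde M}(E).$$

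*Proof.* Let $W(s,j)=(\mathbf 1\{s=j\}+\gamma)/(1+S\gamma)$, a symmetric stochastic matrix. Since $C(j\mid s)\le\gamma^3$ for $j\ne s$,
$$\max\{\mathbf 1\{s=j\},\,C(j\mid s)\}\le(\mathbf 1\{s=j\}+\gamma)^3\le e^{3S\gamma}\,W(s,j)^3.\tag{4}$$

The MDP $\tilde M$ starts at $j_1\sim W(s_1,\cdot)$, where $s_1\sim\mu$. In state $j_h$ under action $a_h$, it draws $u_h,v_h\sim W(j_h,\cdot)$ independently and pays $R(u_h,a_h)$. It then draws $s_{h+1}\sim T(\cdot\mid v_h,a_h)$ and moves to $j_{h+1}\sim W(s_{h+1},\cdot)$. Given the past, the reward and the next state are independent, with laws determined by $(j_h,a_h)$. So $\tilde M$ is a tabular MDP with random rewards.

Fix the actions $a_{1:H}$, labels $j_{1:H}$ and rewards $r_{1:H}$ of one episode. Let $w(s_{1:H})$ be the probability that, under these actions, $M$ produces the states $s_{1:H}$ and these rewards. The probability of seeing $(j_{1:H},r_{1:H})$ in $\hat M$ is
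$$\sum_{s_{1:H}}w(s_{1:H})\prod_{h=1}^H C(j_h\mid s_h).$$
In $M$ it is the same sum with $\mathbf 1\{s_h=j_h\}$ in place of $C(j_h\mid s_h)$. In $\tilde M$, keeping only the outcomes with $u_h=v_h=s_h$ for all $h$, it is at least
$$\sum_{s_{1:H}}w(s_{1:H})\prod_{h=1}^H W(s_h,j_h)^3.$$
By (4), each of the first two probabilities is at most $e^{3HS\gamma}$ times the third.

Finally, condition on the agent's internal randomness. A transcript of $\ell$ episodes that disagrees with the agent's choices has probability zero in all three environments. The probability of any other transcript is a product of $\ell$ single-episode probabilities as above. Sum over the transcripts in $E$ and average over the agent's randomness. ∎

*Proof of Theorem 1(b).* Condition (b) says that $3H^2S\gamma\le\varepsilon/4$ and $3mHS\gamma\le1$. In particular $\vartheta<1$, so Lemmas 1 and 2 give (1) except with probability $\delta/4$. Fix such a decoder.

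When run in $\tilde M$, the algorithm returns a policy that is $\varepsilon/2$-optimal for $\tilde M$, except with probability $\delta/4$. By Lemma 4 with $\ell=m$, it also returns such a policy when run in $\hat M$, except with probability $e\delta/4<3\delta/4$.

By Lemma 4 with $\ell=1$, the episode law of any tabular policy in $M$ or in $\hat M$ is within total variation $1-e^{-3HS\gamma}\le3HS\gamma$ of its law in $\tilde M$. The corresponding values differ by at most $3H^2S\gamma\le\varepsilon/4$. Therefore, with overall probability at least $1-\delta$,
$$V(\pi^\star)\le\max_\psi V_{\tilde M}(\psi)+\tfrac\varepsilon4\le V_{\tilde M}(\hat\psi)+\tfrac{3\varepsilon}4\le V(\hat\psi\circ\hat\phi)+\varepsilon.\qquad∎$$

### B.3 Proof of Proposition 2

**Problem Instance.** Take $H=2$ and $K=1$. The initial state is uniform on $\{1,2\}$, and every action moves along the cycle $1\to3\to2\to4\to1$. Each state emits its own name, except that state 3 emits a symbol $\bot$ with probability $1/n$. The four next-frame laws have disjoint supports, so $\beta=1$, and $\eta=1/2$. Set $R(3,1)=R(4,2)=1$ and all other rewards to zero. The optimal value is 1, while always playing action 2 has value $1/2$.

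**Learning Setting.** Let $\mathcal F$ contain only the true head. Let $\Phi=\{\phi^\star,\phi'\}$, where $\phi'$ differs from $\phi^\star$ only in that $\phi'(\bot)=4$. With probability $(1-\frac1{2n})^n\ge\frac12$, no video contains $\bot$ and the two decoders tie. So $\hat\phi=\phi'$ with probability at least $1/4$.

Both algorithms below begin with test episodes in which they always play action 2. If the test raises an alarm, they output that constant policy. Otherwise they run a standard efficient algorithm. Seen through $\phi'$, a test episode has one of three outcomes:

- labels $(1,4)$ and final reward 0, with probability $1/(2n)$;
- labels $(2,4)$ and final reward 1, with probability $1/2$;
- labels $(1,3)$, with the remaining probability.

**Part (i).** Play two test episodes. Raise the alarm if both end at label 4 with different final rewards. This never happens in a tabular MDP with deterministic rewards, so the algorithm is efficient for such MDPs. Through $\phi'$ it happens with probability $1/(2n)$. The overall failure probability is thus at least $1/(8n)$.

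**Part (ii).** Given a confidence parameter $\delta'$, let $t=\lceil\log_4(2/\delta')\rceil$ and play $A$ test episodes. Raise the alarm if the label sequences $(1,4)$ and $(2,4)$ each occur at least $t$ times, the first $t$ occurrences of $(1,4)$ all have final reward 0, and the first $t$ occurrences of $(2,4)$ all have final reward 1. If there is no alarm, run the standard algorithm with confidence parameter $\delta'/2$.

In a tabular MDP with random rewards, these $2t$ rewards are independent and identically distributed given the state sequences. A false alarm therefore has probability at most $\max_p(p(1-p))^t=4^{-t}\le\delta'/2$. So the algorithm is efficient and allows random rewards.

Through $\phi'$, with $n$ and $\delta'=\delta/4$ fixed, the alarm probability tends to 1 as $A\to\infty$. Since $\hat\phi=\phi'$ with probability at least $1/4$, the overall failure probability eventually exceeds $1/5$. ∎
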